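\documentclass[12pt]{article}
\usepackage{amssymb, amsthm, amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\R{{\mathbb{R}}}
\def\C{{\mathbb{C}}}
\def\E{{\mathbb{E}}}
\def\Prob{{\mathbf{Prob}}}
\def\WK{{\rm{WK}}}
\def\SK{{\rm{SK}}}
\def\WD{{\rm{WD}}}
\def\SD{{\rm{SD}}}
\def\dist{{\rm{dist}}}
\def\tr{{\rm{tr}}\,}
\def\B{{\mathcal{B}}}
\def\M{{\mathcal{M}}}

\begin{document}

\title{Stochastic Condition Numbers Vs the Distance to Singularity
in a Random Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the optimally scaled stochastic componentwise condition
number of an $n\times n$ matrix with its typical distance to
singularity in a random direction. The direction has independent
uniform entries with arbitrary weights, and the step taken along it
may be complex. We show that the product of the two quantities lies
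between $n^{-1/4}$ and $O(n^{1/4})$, and that both orders are attained
for real relative perturbations. This is the stochastic counterpart of
Rump's worst-case theorem, where the range is from $1$ to $O(n)$. The
upper bound becomes $O(\ln(2n\chi))$ if the weights are positive and
within a factor $\chi$ of one another. The lower bound becomes
$1/\sqrt{2\ln(n+1)}$ if the direction is complex.
\end{abstract}

\section{Introduction}
Let $A$ be a real or complex invertible $n\times n$ matrix, and let
$W$ be an $n\times n$ matrix of nonnegative weights. The choice
$W=|A|$ gives relative perturbations. We write $\rho$ for the spectral
radius and $\circ$ for the entrywise product. The matrices $|M|$ and
$|M|^{\circ2}$ have entries $|M_{ab}|$ and $|M_{ab}|^2$. Let $U$ be a
random matrix with independent entries, uniform in $[-1,1]$ (the
{\bf real model}) or in the unit disc of $\C$ (the {\bf complex
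model}). The distance to singularity in the direction $U$ is
$$
\dist(U)=\inf\{|t|:\ t\in\C,\ \det(A+t\,W\circ U)=0\}
=\frac1{\rho(A^{-1}(W\circ U))}.
$$
We consider two {\bf condition numbers} and two {\bf distances to
singularity}, one worst-case and one stochastic of each kind.
\begin{eqnarray*}
\WK(A,W)&=&\rho\left(|A^{-1}|\,W\right),\\
\SK(A,W)&=&\rho\left(|A^{-1}|^{\circ2}\,W^{\circ2}\right)^{1/2},\\
\WD(A,W)&=&\inf\{\delta:\ |A'-A|\leq\delta W
\mbox{ for some singular }A'\},\\
\SD(A,W)&=&\left(\E\,\frac1{\dist(U)}\right)^{-1}.
\end{eqnarray*}
In $\WD$ the matrix $A'$ is real if $A$ is. We assume throughout that
$\SK>0$; otherwise $\dist(U)$ is infinite, by (\ref{fourth}) below.
The letter $C$ denotes absolute constants, not always the same, and
$\log$ has base $2$.

The numbers $\WK$ and $\SK$ come from the componentwise condition
numbers ${\rm WCC}_j$ and ${\rm SCC}_j$ of Cheung and Zhou
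\cite{CZ08}. Take the real problem $A\mapsto x=A^{-1}y$ with $W=|A|$,
and put $g_{ab}=(A^{-1})_{ja}W_{ab}x_b/x_j$. Then
${\rm WCC}_j=\sum|g_{ab}|$, while ${\rm SCC}_j=\E|\sum U_{ab}g_{ab}|$
is between $1/3$ and $1/\sqrt3$ times $(\sum g_{ab}^2)^{1/2}$. The
Collatz--Wielandt formula therefore gives
$$
\inf_y\max_j{\rm WCC}_j=\WK\qquad\mbox{and}\qquad
\frac{\SK}3\leq\inf_y\max_j{\rm SCC}_j\leq\frac{\SK}{\sqrt3},
$$
where $y$ runs over the right-hand sides for which $x$ has no zero
entry. Optimizing over $y$ amounts to optimizing the scaling of the
columns of $A$.

The distance $\dist(U)$ has two uses. First, a condition number
describes only the linear term in the expansion of
$(A+\delta\,W\circ U)^{-1}$ in powers of $\delta$, and $\dist(U)$ is
the radius of convergence of that expansion. Second, suppose that $A$
is stored as $A'=A+\delta\,W\circ U$ and that $A'$ is used for
iterative refinement, all else being exact. The iteration matrix
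$I-A'^{-1}A$ has spectral radius at most $1/2$ if
$\delta\leq\dist(U)/3$, and more than $1/2$ if $\delta>\dist(U)$. So,
to within two bits, $\log(1/\dist(U))$ is the storage precision needed
to gain one bit per step.

A condition number theorem says that a condition number is the
reciprocal of a distance to ill-posedness. For worst-case
componentwise perturbations such a relation was conjectured by Demmel
and Higham (see \cite{D92}). Rump \cite{R99} proved, for real $A$,
\begin{equation}\label{rump}
1\leq\WK\cdot\WD\leq(3+2\sqrt2)\,n.
\end{equation}
The order $n$ cannot be lowered, and the constant has recently been
sharpened by Zhang \cite{Z26}. Our goal is the stochastic form of
(\ref{rump}). Theorem \ref{main1} gives it, with the exact order on
both sides.

\begin{theorem}\label{main1}
For all $A$ and $W$ as above, in both models,
$$
n^{-1/4}\leq\SK\cdot\SD\leq C\,n^{1/4}.
$$
For every large $n$ there is a real $A$ such that, with $W=|A|$, we
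have $\SK\cdot\SD\geq n^{1/4}/14$ in both models. There is another
such that $\SK\cdot\SD\leq5n^{-1/4}$ in the real model.
\end{theorem}

We now compare theorem \ref{main1} with earlier work. Stochastic
condition numbers are studied in \cite{WWWS86, S90, CZ08, A10, LN20}.
Those papers concern the first-order effect of a random perturbation,
whereas $\dist(U)$ depends on all orders. Inequality (\ref{rump})
provides one direction in which an ill-conditioned matrix soon becomes
singular, but gives no upper bound for a typical direction.

Theorem \ref{main1} is also an estimate of $\rho(BX)$, where
$B=A^{-1}$ is deterministic and $X=W\circ U$ has independent entries
with arbitrary variances. For $B=I$ and variances of comparable size,
Alt, Erd\H os and Kr\"uger \cite{AEK21} showed that $\rho(X)^2$ is
asymptotic to the spectral radius of the matrix of variances. More
general variances, still with $B=I$, are treated in \cite{HL25, H25}.
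These results are more precise than ours where they apply. For general
$B$ the terms of $\tr(BX)^k$ can cancel, and the examples in theorem
\ref{main1} show that the analogous formula can be wrong by a factor
$n^{1/4}$ in either direction.

Corollary \ref{co1} states the result in probability and in bits.
Theorem \ref{main1} and corollary \ref{co1} are proved in section
\ref{s1}.

\begin{corollary}\label{co1}
In both models, for $0<\varepsilon<1$, with probability at least
$1-\varepsilon$,
$$
\left(\frac{\varepsilon}{2n}\right)^{1/4}\leq\SK\cdot\dist(U)
\leq\frac{C\,n^{1/4}}{\varepsilon}.
$$
Moreover,
$$
\left|\,\E\log\frac1{\dist(U)}-\log\SK\right|\leq\frac{\log n}4+C.
$$
\end{corollary}

The two factors $n^{1/4}$ have different causes. The upper one needs
zero or extremely small weights. The lower one needs
$\E\,U_{ab}^2\neq0$, which biases the higher-order terms. Theorem
\ref{main2} shows that only logarithms remain when these causes are
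absent.

\begin{theorem}\label{main2}
{\rm(a)} Suppose that all weights are positive, and let
$\chi=\max W_{ab}/\min W_{ab}$. Then, in both models,
$$
\SK\cdot\SD\leq C\ln(2n\chi).
$$
{\rm(b)} In the complex model, for arbitrary weights,
$$
\SK\cdot\SD\geq\frac1{\sqrt{2\ln(n+1)}}.
$$
\end{theorem}

Applied to $A-\lambda I$, theorem \ref{main2} tells which points the
eigenvalues of an arbitrary matrix can reach in a random direction.

\begin{corollary}\label{co2}
Take the complex model with positive weights. Let $A$ be any
$n\times n$ matrix, let $\lambda\in\C$ not be an eigenvalue of $A$,
and put $\tau=\delta\,\SK(A-\lambda I,W)$, where $\delta>0$. Let $p$
be the probability that $\lambda$ is an eigenvalue of $A+t\,W\circ U$
for some complex $t$ with $|t|\leq\delta$. Then
$$
1-\frac{C\ln(2n\chi)}{\tau}\leq p\leq(n+1)\,e^{-1/(2\tau^2)}.
$$
\end{corollary}

Related descriptions of the spectrum of $A+X$ as $n\rightarrow\infty$
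are given in \cite{AK24} for diagonal $A$, and in \cite{AFM15} for
$X=LJR$ with $J$ having i.i.d.\ entries. Corollary \ref{co2} is less
precise and lets $t$ vary, but it holds for every $n$ and $A$ and for
all positive weights. Theorem \ref{main2} and corollary \ref{co2} are
proved in section \ref{s2}.

\medskip\noindent{\bf Note:} The step $t$ is complex even in the real
model, as both uses of $\dist(U)$ above require. A real step may not
exist: if $A=I_2$ and $W$ has ones off the diagonal and zeros on it,
the determinant is $1-t^2U_{12}U_{21}$.

\medskip\noindent{\bf Note:} The dependence on $\chi$ in theorem
\ref{main2}(a) cannot be removed. To see this, replace the zero
weights in the first example of theorem \ref{main1} by tiny ones and
use continuity. We do not claim that the power of the logarithm is
optimal, and we have not tried to make the constants small.

\section{Proof of Theorem \ref{main1} and Corollary \ref{co1}}\label{s1}
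We write $\|\cdot\|$ for the Euclidean norm of any array, so for a
matrix it is the Frobenius norm. Let $Z$ be an $n\times n$ matrix with
independent entries uniform on the unit circle. For
$D\in\C^{n\times n}$, put
$$
r(D)=\rho(A^{-1}(W\circ D)),\qquad s=\E\,r(Z),\qquad\sigma=\SK.
$$
Let $\Sigma$ be the set of $D$ for which $A+W\circ D$ is singular. On
$\Sigma$ we have $r\geq1$. For $D\notin\Sigma$, put
$$
R(D)=(A+W\circ D)^{-1}\qquad\mbox{and}\qquad
P(D)=W^{\circ2}\,|R(D)|^{\circ2}.
$$
Then $\rho(P(0))=\sigma^2$. If $V$ is supported on row $a$, passing
from $D$ to $D+V$ multiplies the determinant by
$1+\sum_bV_{ab}W_{ab}R_{ba}(D)$. Hence
\begin{equation}\label{loop}
\mbox{$D$ is within Euclidean distance $P_{aa}(D)^{-1/2}$ of $\Sigma$.}
\end{equation}

The main task is to prove $\sigma\leq Cn^{1/4}s$. If $\sigma$ is
large, then $P(0)$ has cycles of large total weight. We shorten these
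cycles by moving $D$ in small random steps, until (\ref{loop})
applies. Lemma \ref{walk} converts the total length of the steps into
a lower bound for $s$.

We abbreviate plurisubharmonic to psh. The function $r$ is continuous,
$r(zD)=|z|r(D)$, and $\ln r$ is psh (or identically $-\infty$) by
Vesentini's theorem \cite{V68}. Denote by $\M_hg$ the mean of $g$ over
the circle $|z|=h$. If $g$ is subharmonic, $\M_hg$ is a nondecreasing
convex function of $\ln h$. If also $g\geq0$, the Poisson kernel gives
\begin{equation}\label{poisson}
\max_{|z|\leq h}g(z)\leq3\,\M_{2h}g.
\end{equation}
Finally, let $Y=\sum\xi_lv_l$, where the $v_l$ are fixed vectors and
the $\xi_l$ are independent random signs, entries of $U$, or entries
of $Z$. Expanding the fourth power gives
\begin{equation}\label{mom}
\E\|Y\|^4\leq3\,(\E\|Y\|^2)^2,\quad
\mbox{with $2$ in place of $3$ for entries of $Z$.}
\end{equation}

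\begin{lemma}\label{compare}
{\rm(a)} Let $\varphi$ be continuous and psh. Let $Y$ have independent
rotation-invariant entries of modulus at most $h$. Then
$$
\varphi(D)\leq\E\,\varphi(D+Y)\leq\E\,\varphi(D+hZ).
$$
{\rm(b)} In both models, $s\leq e\,\E\,r(U)$.
\end{lemma}
\begin{proof}
Treat one entry at a time. Monotonicity of circular means gives (a).
Their convexity and Jensen's inequality give
$\E\,r(Y)\geq e^\beta s$ whenever $\E\ln|Y_{ab}|=\beta$ for all $a,b$.
In the complex model take $Y=U$, for which $\beta=-1/2$.

In the real model, let each $Y_{ab}$ be the projection to $\C=\R^2$ of
a uniform point of the unit sphere in $\R^3$. Then ${\rm Re}\,Y$ is
distributed as $U$, and
$\beta=\frac12\int_0^1\ln(1-w^2)\,dw=\ln2-1$. For $|z|=1$ we have
$Y+z^2\overline Y=2z\,{\rm Re}(\bar zY)$. So the mean value inequality
for $z\mapsto r(Y+z^2\overline Y)$ gives
$\E\,r(Y)\leq2\,\E\,r(U)$, and (b) follows.
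\end{proof}

We shall use the following regularization of $r$:
$$
\bar r(D)=\max_{\|V\|\leq1}r(D+V).
$$
It is continuous and psh, and $\bar r\geq1$ within distance $1$ of
$\Sigma$.

\begin{lemma}\label{reg}
We have $\bar r(zD)\leq\bar r(D)$ for $|z|\leq1$, and
$\E\,\bar r(hZ)\leq\frac43(h+2)s$ for $h\geq0$. If $\Sigma$ is not
empty, then $\ln\bar r$ is finite, psh and $1$-Lipschitz.
\end{lemma}
\begin{proof}
The first inequality is an equality for $|z|=1$, so it follows from
the maximum principle.

The second uses a point evaluation bound of Cole and Gamelin
\cite{CG86}. If $\ln g$ is subharmonic and $|v|<1$, then
$g(z)|1-\bar vz|^2$ is subharmonic. Bounding its value at $v$ by its
Poisson integral gives $g(v)\leq(1-|v|^2)^{-1}\M_1g$. Apply this to
each entry. With $Z'$ an independent copy of $Z$, and $\|V\|\leq1$,
$$
r(D+V)\leq\prod_{a,b}\left(1-\frac{|V_{ab}|^2}4\right)^{-1}
\E\,r(D+2Z')\leq\frac43\,\E\,r(D+2Z').
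$$
Put $D=hZ$ and use lemma \ref{compare}(a).

If $\Sigma$ is not empty, the zeros of $r$ form a proper algebraic
set, so $\bar r>0$. Then $\ln\bar r$ is a continuous supremum of psh
functions, hence psh. If $\|D'-D\|=\eta$, then
$$
\bar r(D')\leq\max_{\|V\|\leq1+\eta}r(D+V)
=(1+\eta)\,\bar r\left(\frac D{1+\eta}\right)\leq e^\eta\,\bar r(D).
$$
\end{proof}

Let $\B$ and $\B'$ be sets of matrices disjoint from $\Sigma$. We
write $\B\xrightarrow{h}\B'$ if, for every $D\in\B$, the random disc
$$
\Delta(D,h)=\{D+zhZ:\ |z|\leq1\}
$$
meets $\B'\cup\Sigma$ with probability at least $1/8$.

\begin{lemma}\label{walk}
Suppose that
$0\in\B_0\xrightarrow{h_1}\B_1\xrightarrow{h_2}\cdots
\xrightarrow{h_K}\B_K$, where $K\geq0$. Suppose that $\sum h_j\leq H$
and that every point of $\B_K$ is within distance $H$ of $\Sigma$.
Then $s\geq1/(400H)$.
\end{lemma}
\begin{proof}
Multiplying $W$ by a positive number multiplies $s$ by it and divides
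all lengths by it. So we may assume $H=1/50$, and we must show
$s\geq1/8$. The hypotheses imply that $\Sigma$ is not empty. With
independent copies $Z_i$ of $Z$, put
$$
\psi_j(D)=\E\ln\bar r\Big(D+2\sum_{i>j}h_iZ_i\Big).
$$
By lemmas \ref{compare} and \ref{reg}, $\psi_j$ is psh and
$1$-Lipschitz, and $\psi_j\geq\ln\bar r$.

Fix $D$. The variable $\psi_j(D+2h_jZ)$ has mean $\psi_{j-1}(D)$. It
is a $2h_j$-Lipschitz function of the arguments of the entries of $Z$.
By the Poincar\'e inequality on the torus, its variance is at most
$4h_j^2$. The function
$$
g(z)=\max\{0,\ \psi_j(D+zh_jZ)-\psi_{j-1}(D)\}
$$
is subharmonic, so (\ref{poisson}) gives
$\E\max_{|z|\leq1}g\leq6h_j$. Hence $\max_{|z|\leq1}g>50h_j$ has
probability less than $1/8$. It follows that for every
$D\in\B_{j-1}$ there is $D'\in\B_j\cup\Sigma$ with
$$
\psi_j(D')\leq\psi_{j-1}(D)+50h_j.
$$

Start at $0$ and repeat this until $\Sigma$ is hit or $j=K$. At the
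last point $\bar r\geq1$. So, by lemmas \ref{compare}(a) and
\ref{reg},
$$
0\leq\psi_0(0)+1\leq\ln\E\,\bar r(Z/25)+1\leq\ln(2.72\,s)+1.
$$
This gives $s\geq1/8$.
\end{proof}

For a vector-valued holomorphic function $F$ of $D$, let $\nabla F$ be
the array of all its first partial derivatives.

\begin{lemma}\label{cauchy}
Let $F$ be holomorphic off $\Sigma$ and let $D\notin\Sigma$. With
probability at least $1/8$, the disc $\Delta(D,h)$ meets $\Sigma$ or
contains a point where $\|F\|^2\geq\frac12h^2\|\nabla F(D)\|^2$.
\end{lemma}
\begin{proof}
Let $Y=\sum Z_{ab}\,\partial_{ab}F(D)$. By (\ref{mom}) and the
Paley--Zygmund inequality, $\|Y\|^2\geq\frac12\|\nabla F(D)\|^2$ with
probability at least $1/8$. If the disc misses $\Sigma$, Cauchy's
estimate shows that the maximum of $\|F\|$ on it is at least $h\|Y\|$.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{trace}
For every $k\geq2$,
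$$
\left(\tr P(0)^k\right)^{1/(2k)}\leq4000\,(\sqrt k+n^{1/4})\,s.
$$
\end{lemma}
\begin{proof}
For positions $l=(a,b)$ and $l'=(a',b')$, put
$G_{ll'}=W_{ab}R_{ba'}(D)$. The formula for the derivative of an
inverse gives, for every position $m$,
\begin{equation}\label{ric}
\partial_mG_{ll'}=-G_{lm}G_{ml'}.
\end{equation}
Let $F_j$ be the array with entries
$$
F_j(l_1,\dots,l_j)=G_{l_1l_2}G_{l_2l_3}\cdots G_{l_jl_1},
$$
and let $y_j=\|F_j\|$. Then $y_j^2=\tr P(D)^j$. We claim that
\begin{equation}\label{rec}
\|\nabla F_j\|^2\geq
j\Big(y_{j+1}^2-y_j\sum_{i=2}^jy_i\,y_{j+2-i}\Big)\qquad(j\geq1).
\end{equation}
By (\ref{ric}), $\nabla F_j=-(T_1+\dots+T_j)$, where
$$
T_p(l_1,\dots,l_j,m)=F_{j+1}(l_1,\dots,l_p,m,l_{p+1},\dots,l_j).
$$
Each $T_p$ has norm $y_{j+1}$. For $p\neq q$, cut the cyclic word
$(l_1,\dots,l_j)$ into $u=(l_{p+1},\dots,l_q)$ and
$v=(l_{q+1},\dots,l_p)$. Comparing factors, we find that the product
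of the corresponding entries of $T_p$ and $T_q$ is
$$
F_j(u,v)\,F_i(m,u)\,F_{j+2-i}(m,v),
$$
where $i-1$ is the length of $u$. The sum of the moduli of these
products over $u,v,m$ is the trace of a product of three matrices. It
is at most the product of their Frobenius norms. Hence
$|\langle T_p,T_q\rangle|\leq y_jy_iy_{j+2-i}$. Each
$i\in\{2,\dots,j\}$ occurs for $j$ ordered pairs $(p,q)$, and
(\ref{rec}) follows.

Let $\alpha$ be the left side in the lemma, and assume $\alpha>0$. For
$j\geq2$ put
$$
\theta_j=\frac{\alpha^j}{8j^2},\qquad
{\mathcal C}_j=\{D\notin\Sigma:\ y_i(D)\geq\theta_i
\mbox{ for some }2\leq i\leq j\}.
$$
Then $0\in{\mathcal C}_k$. We show that
${\mathcal C}_{j+1}\xrightarrow{h}{\mathcal C}_j$ with
$h=5/(\alpha\sqrt j)$. A disc contains its centre, so it is enough to
consider $D\in{\mathcal C}_{j+1}\setminus{\mathcal C}_j$. We have
$$
\sum_{i=2}^j\frac1{i^2(j+2-i)^2}
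=\frac1{(j+2)^2}\sum_{i=2}^j\left(\frac1i+\frac1{j+2-i}\right)^2
\leq\frac3{(j+2)^2},
$$
and $j(j+2)\geq\frac89(j+1)^2$. So, at $D$,
$$
y_j\sum_{i=2}^jy_i\,y_{j+2-i}\leq
\frac{3\alpha^{2j+2}}{8^3j^2(j+2)^2}\leq\frac12\,\theta_{j+1}^2.
$$
By (\ref{rec}), $\|\nabla F_j(D)\|^2\geq j\theta_{j+1}^2/2$. At the
point given by lemma \ref{cauchy},
$$
y_j\geq\frac12h\sqrt j\,\theta_{j+1}
=\frac52\,\frac{j^2}{(j+1)^2}\,\theta_j\geq\theta_j,
$$
as required. The steps from ${\mathcal C}_k$ to ${\mathcal C}_2$ have
total length at most $10\sqrt k/\alpha$.

On ${\mathcal C}_2$ we have $\|\nabla F_1\|=y_2\geq\alpha^2/32$. By
lemma \ref{cauchy}, one more step of length $7n^{1/4}/\alpha$ leads to
the set where $\tr P(D)\geq49\sqrt n\,\alpha^2/2048$. There some
$P_{aa}(D)$ is at least $49\alpha^2/(2048\sqrt n)$. By (\ref{loop}),
this set is within $7n^{1/4}/\alpha$ of $\Sigma$. Apply lemma
\ref{walk} with $H=10(\sqrt k+n^{1/4})/\alpha$.
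\end{proof}

Lemma \ref{trace} is strong enough only for $k=O(\sqrt n)$. To reduce
to that range we need a bound for single cycles. We use the following
theorem of Ullrich \cite{U88}.

\begin{theorem}\label{ullrich}
Let $\zeta_l$ be independent and uniform on the unit circle, and let
$Y=\sum\zeta_lv_l$ for finitely many vectors $v_l$ in a complex normed
space. Then $\E\ln\|Y\|\geq\frac12\ln\E\|Y\|^2-C$.
\end{theorem}

The same holds for $Y=v_0+\sum\zeta_lv_l$, since a random phase on
$v_0$ does not change the law of $\|Y\|$. Put $\nu^2=\E\|Y\|^2$ and
suppose $\nu>0$. Since $\E\ln^+(\|Y\|/\nu)\leq1$ and
$\nu^2\geq\sum_{l\geq1}\|v_l\|^2$, we get
\begin{equation}\label{small}
\E\ln^+\frac{(\sum_{l\geq1}\|v_l\|^2)^{1/2}}
{\|v_0+\sum\zeta_lv_l\|}\leq C.
\end{equation}

Rump's proof of (\ref{rump}) rests on a worst-case bound in terms of
cycle products. The next lemma is a stochastic analogue of that bound.

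\begin{lemma}\label{cycle}
For distinct indices $a_1,\dots,a_k$, where $k\geq1$,
$$
\left(P_{a_1a_2}(0)P_{a_2a_3}(0)\cdots P_{a_ka_1}(0)\right)^{1/(2k)}
\leq Cs.
$$
\end{lemma}
\begin{proof}
Let $\mu$ be the left side, and assume $\mu>0$. For $k=1$ use
(\ref{loop}) and lemma \ref{walk} with $K=0$. Now let $k\geq2$.

Let $V_{ac}(D)$ be the vector $(W_{ab}R_{bc}(D))_b$, and put
$g_{ac}=\|V_{ac}\|=P_{ac}^{1/2}$. Denote by $\nabla_c$ the gradient
with respect to row $c$ of $D$. By (\ref{ric}),
$\|\nabla_cV_{aa'}\|=g_{ac}\,g_{ca'}$. By Cramer's rule, $V_{aa'}=N/d$,
where the vector $N$ and the determinant $d$ are polynomials in $D$,
affine in row $c$. Therefore
$$
\frac{g_{ac}\,g_{ca'}}{g_{aa'}}\leq
\frac{\|\nabla_cN\|}{\|N\|}+\frac{\|\nabla_cd\|}{|d|}.
$$
Suppose $g_{ac}\,g_{ca'}>0$ at $D$. Then $N$ and $d$ are nonzero
polynomials, so almost surely they do not vanish at $D+hZ$. Condition
on the rows of $Z$ other than $c$ and apply (\ref{small}) twice. This
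gives an absolute constant $C_1$ with
\begin{equation}\label{short}
\E\ln^+\left(\frac{h\,g_{ac}\,g_{ca'}}{g_{aa'}}(D+hZ)\right)\leq C_1.
\end{equation}

For a cycle $\gamma$, let $g_\gamma$ be the product of $g$ over its
edges. Suppose $\gamma$ has length $\ell\geq2$ and $g_\gamma(D)>0$.
Delete its vertices in even positions, $q=\lfloor\ell/2\rfloor$ in
all, to get a cycle $\gamma'$. Then
$$
\ln g_{\gamma'}\geq\ln g_\gamma+q\ln h-\Xi,
$$
where $\Xi$ is a sum of $q$ nonnegative terms of the kind in
(\ref{short}). With probability at least $1/2$, the mean of $\Xi$ over
the boundary circle of $\Delta(D,h)$ is at most $2C_1q$. If the disc
misses $\Sigma$, then $\ln g_\gamma$ is subharmonic on it. When both
happen, some point $D'$ of the circle satisfies
\begin{equation}\label{half}
g_{\gamma'}(D')\geq(h/C_2)^q\,g_\gamma(D),\qquad C_2=e^{2C_1}.
\end{equation}

Start with $\gamma_0=(a_1,\dots,a_k)$ and repeat the deletion. We get
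cycles $\gamma_j$ of length $\lceil k/2^j\rceil$, ending with a cycle
$\gamma_K$ of length one. The number $q_j$ of vertices deleted at step
$j$ is at most $2k/2^j$. Hence $\sum jq_j\leq4k$, while
$\sum q_j=k-1$. Put $h_j=2^{8-j}C_2/\mu$ and
$$
\B_j=\Big\{D\notin\Sigma:\ g_{\gamma_j}(D)\geq
\mu^k\prod_{i\leq j}(h_i/C_2)^{q_i}\Big\}.
$$
Then $0\in\B_0$, and $\B_{j-1}\xrightarrow{h_j}\B_j$ by (\ref{half}).
On $\B_K$,
$$
P_{a_1a_1}^{1/2}\geq\mu\,2^{8(k-1)-4k}\geq\mu.
$$
By (\ref{loop}), lemma \ref{walk} applies with $H=2^8C_2/\mu$.
\end{proof}

\begin{lemma}\label{girth}
Let $P$ be a nonnegative $n\times n$ matrix with $\rho(P)>0$. Let $M$
be the largest geometric mean of the entries of $P$ along a cycle.
Then $\tr P^k\geq(\rho(P)/8)^k$ for some $k$ with
$2\leq k\leq7nM/\rho(P)$.
\end{lemma}
\begin{proof}
We may assume $\rho(P)=1$. For $\eta>0$, choose a positive vector $u$
with $Pu\leq(1+\eta)u$. Let $v_a\geq1$ be the largest product of
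entries of $P/M$ along a walk starting at $a$, the empty walk
included. Then $P_{ac}v_c/v_a\leq M$. So $P$ is similar to a matrix
whose squared Frobenius norm is
$$
\sum_{a,c}\frac{P_{ac}u_c}{u_a}\cdot\frac{P_{ac}v_c}{v_a}
\leq(1+\eta)\,nM.
$$
By Schur's inequality, the eigenvalues of $P$ satisfy
$1\leq\sum|\lambda_i|^2\leq nM$.

Let $K=\lfloor7nM\rfloor$, and suppose that $\tr P^k<8^{-k}$ for
$2\leq k\leq K$. The entire function
$$
f(z)=\exp\Big(\sum_{k=2}^K\frac{z^k}k\,\tr P^k\Big)
\prod_i(1-z\lambda_i)e^{z\lambda_i}
$$
is $1+O(z^{K+1})$ at the origin. Also $f(1)=0$, because $1$ is an
eigenvalue of $P$. Since $|(1-w)e^w|\leq e^{|w|^2/2}$, on $|z|=4$ we
have $|f-1|\leq2e^{8nM+1/4}\leq e^{9nM}$. The Schwarz lemma gives
$$
1=|f(1)-1|\leq4^{-(K+1)}e^{9nM}\leq(4^{-7}e^9)^{nM}<1,
$$
a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{main1}}
\begin{proof}
{\em The upper bound.} Apply lemma \ref{girth} to $P(0)$. By lemma
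\ref{cycle}, $M\leq Cs^2$. So there is $k$ with
$2\leq k\leq Cns^2/\sigma^2$ and $\tr P(0)^k\geq(\sigma^2/8)^k$. Lemma
\ref{trace} gives
$$
\sigma\leq C\left(\frac{\sqrt n\,s}{\sigma}+n^{1/4}\right)s.
$$
If $\sigma>n^{1/4}s$, the bracket is at most $2n^{1/4}$. So
$\sigma\leq Cn^{1/4}s$ in all cases. By lemma \ref{compare}(b),
$s\leq e/\SD$.

{\em The lower bound.} Let $\tau>\sigma$, and choose a positive vector
$u$ with $P(0)u\leq\tau^2u$. Multiply row $a$ of both $A$ and $W$ by
$u_a^{-1/2}$. This changes neither $r$ nor $\sigma$, and now\begin{equation}\label{rows}
\mbox{every row sum of $P(0)$ is at most $\tau^2$.}
\end{equation}
The matrix $M=(W\circ U)A^{-1}$ has spectral radius $r(U)$. Its rows
$m_a$ are independent with mean zero. Since $\E|U_{ab}|^2\leq1/2$, we
have $\E\|m_a\|^2\leq\tau^2/2$. Row $a$ of $M^2$ is
$M_{aa}m_a+\sum_{c\neq a}M_{ac}m_c$. Conditioning on $m_a$ and using
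(\ref{mom}), its mean squared norm is
$$
\E|M_{aa}|^2\|m_a\|^2+\sum_{c\neq a}\E|M_{ac}|^2\,\E\|m_c\|^2
\leq\frac{3\tau^4}4+\frac{\tau^4}4.
$$
Now $r(U)^4\leq\|M^2\|^2$. Letting $\tau$ decrease to $\sigma$, we get
\begin{equation}\label{fourth}
\E\,r(U)^4\leq n\,\sigma^4.
\end{equation}
Hence $1/\SD\leq n^{1/4}\sigma$.

{\em The first example.} Let $A=I-\theta S$, where $S$ is the cyclic
shift and $\theta=e^{-1/\sqrt n}$, and let $W=|A|$. Then
$A^{-1}=(1-\theta^n)^{-1}\sum_{j=0}^{n-1}\theta^jS^j$. The matrix
$P(0)$ is circulant, so $\sigma^2$ is its row sum, and
$$
\sigma^2\geq\sum_{0\leq j<\sqrt n}\theta^{2j}\geq e^{-2}\sqrt n.
$$
With independent $u_i,u_i'$ distributed as the entries of $U$,
$$
\det(A+t\,W\circ U)=\prod_i(1+tu_i)-e^{-\sqrt n}\prod_i(1+tu_i').
$$
Suppose this vanishes at some $t$ with $|t|\leq1/2$. Taking logarithms
and expanding in $t$ gives $\sqrt n\leq|t|\,Y$, where
$$
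Y=\sum_{k\geq1}2^{1-k}\Big|\sum_i\left(u_i^k-(u_i')^k\right)\Big|.
$$
Each inner sum has mean zero and variance at most $2n$, so
$\E Y\leq2\sqrt{2n}$. Thus $\E\,r(U)\leq2+\E Y/\sqrt n<5$, and
$\SK\cdot\SD\geq n^{1/4}/14$.

{\em The second example.} Take the real model. Let
$v=n^{-1/2}(1,\dots,1)^T$, $\theta=1/(1+n^{-1/2})$, $A=I-\theta vv^T$
and $W=|A|$. Then $A^{-1}=I+\sqrt n\,vv^T$. The row sums of
$|A^{-1}|^{\circ2}$ are at most $4$ and those of $W^{\circ2}$ are at
most $1$. So $\sigma\leq2$.

Write $X=W\circ U={\rm diag}(U_{aa})+X_1$. The entries of $X_1$ are
independent, with mean zero and modulus at most $1/n$. Hence $X$ has
operator norm at most $2$, and
$$
\E\|X_1v\|^2,\quad\E\|X_1^Tv\|^2,\quad\E(v^TXv)^2\quad
\mbox{are all at most }1/n.
$$
By the law of large numbers, $v^TX^2v\rightarrow1/3$ in probability.
For real $|t|<1/2$, the matrix $A+tX$ is singular exactly when
$$
\varphi(t)=v^T(I+tX)^{-1}v
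$$
equals $1+n^{-1/2}$. We have $\varphi(0)=1$, and for $|t|\leq1/4$,
$$
\varphi(t)=1-t\,v^TXv+t^2\,v^TX^2v+O(|t|^3).
$$
So $\sqrt n\,(\varphi(2n^{-1/4})-1)\rightarrow4/3$ in probability. By
the intermediate value theorem, $\dist(U)\leq2n^{-1/4}$ with
probability tending to $1$. Therefore
$\SK\cdot\SD\leq(4+o(1))n^{-1/4}$.
\end{proof}

\subsection{Proof of Corollary \ref{co1}}
We need the following case of an inequality of Carbery and Wright
\cite{CW01}.

\begin{theorem}\label{cw}
Let $Y$ be uniform in a convex body of any dimension. Let $p$ be a
nonzero real polynomial of degree at most $d$. Then, for
$\varepsilon>0$,
$$
\Prob\left(|p(Y)|^{1/d}\leq\varepsilon\,\E|p(Y)|^{1/d}\right)
\leq C\varepsilon.
$$
\end{theorem}

\begin{proof}[Proof of corollary \ref{co1}]
Apply theorem \ref{cw} to $p_k=\|(A^{-1}(W\circ U))^k\|^2$ with
$d=2k$. We have $p_k^{1/(2k)}\geq r(U)$ and
$p_k^{1/(2k)}\rightarrow r(U)$. By Fatou's lemma,
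\begin{equation}\label{ball}
\Prob\left(r(U)<\varepsilon\,\E\,r(U)\right)\leq C\varepsilon.
\end{equation}
Together with theorem \ref{main1}, this gives the upper bound in
probability. The lower bound follows from (\ref{fourth}) and Markov's
inequality. Integrating (\ref{ball}) gives
$0\leq\log\E\,r(U)-\E\log r(U)\leq C$, and the last claim follows from
theorem \ref{main1}.
\end{proof}

\section{Proof of Theorem \ref{main2} and Corollary \ref{co2}}\label{s2}
We keep the notation of section \ref{s1}. The first lemma is a form of
Nevanlinna's lemma on the logarithmic derivative (compare
\cite{GG76}). We include the classical proof, which ends with an
argument of Kolmogorov.

\begin{lemma}\label{logder}
Let $f$ be holomorphic near the disc $|z|\leq2$, with $|f|\leq L$ on
that disc and $f(0)\neq0$. Put $T=\ln(L/|f(0)|)$. Then
$\M_1|f'/f|^{1/2}\leq C\sqrt T$.
\end{lemma}
\begin{proof}
By Jensen's formula, $f$ has at most $CT$ zeros $w$ in $|z|<3/2$.
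Divide $f$ by the Blaschke product of that disc with these zeros, and
call the quotient $f_0$. Then $\ln(L/|f_0|)$ is a nonnegative harmonic
function on the disc, and is at most $T$ at the origin. So
$|f_0'/f_0|\leq CT$ on $|z|=1$. Hence, on that circle,
$$
\frac{zf'(z)}{f(z)}=\sum_w\frac z{z-w}+O(T)
=\sum_{|w|\leq1}\frac1{1-w\bar z}-\sum_{|w|>1}\frac1{1-z/w}+O(T).
$$
Each of the last two sums is, as a function of $\bar z$ or of $z$, a
holomorphic function $g$ on the unit disc with ${\rm Re}\,g\geq0$ and
$0\leq g(0)\leq CT$. For such a function
$|g|^{1/2}\leq\sqrt2\,{\rm Re}\,g^{1/2}$. The mean value property and
Fatou's lemma give $\M_1|g|^{1/2}\leq\sqrt{2g(0)}$.
\end{proof}

\begin{lemma}\label{gauss}
In the complex model, $\E\exp\left(r(U)^2/(2\sigma^2)\right)\leq n+1$.
\end{lemma}
\begin{proof}
Let $\tau>\sigma$ and scale so that (\ref{rows}) holds. Write
$M=(W\circ Z)A^{-1}=\sum_lZ_lM_l$, where $l$ runs over the positions.
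Distinct monomials in $Z$ are orthonormal, and each arises from at
most $k!$ words of length $k$. By the Cauchy--Schwarz inequality,
$$
\E\|M^k\|^2\leq k!\sum_{l_1,\dots,l_k}\|M_{l_1}\cdots M_{l_k}\|^2
=k!\sum_{a,c}(P(0)^k)_{ac}\leq n\,k!\,\tau^{2k}.
$$
Let $\tau$ decrease to $\sigma$ and apply lemma \ref{compare}(a) to
$r^{2k}$. We get $\E\,r(U)^{2k}\leq n\,k!\,\sigma^{2k}$ for $k\geq1$.
Now sum the exponential series.
\end{proof}

\subsection{Proof of Theorem \ref{main2}}
\begin{proof}
Part (b) follows from lemma \ref{gauss} and Jensen's inequality.

For part (a), note that $s>0$ by lemma \ref{cycle}. Multiplying $W$
and $A$ by positive numbers, we may assume $\max W_{ab}=1$ and
$s=1/768$. Put $L=1+2n^2\chi$. By lemma \ref{compare}(b), it is enough
to show $\sigma\leq C\ln L$.

Let ${\mathcal U}=\{D:\bar r(D)<1\}$. This open set is closed under
multiplication by scalars of modulus at most $1$, and its points are
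at distance more than $1$ from $\Sigma$. So (\ref{loop}) gives
$W_{ab}|R_{ba}(D)|\leq1$, and hence $|R_{ba}(D)|\leq\chi$, on
${\mathcal U}$. With ${\bf 1}=(1,\dots,1)^T$, consider the perturbed
solution
$$
x(D)=R(D)A{\bf 1}={\bf 1}-R(D)(W\circ D){\bf 1}.
$$
Then $x_i(0)=1$, and $|x_i(D)|\leq L$ if $D\in{\mathcal U}$ has
entries of modulus at most $2$. We bound
$\lambda_i=\|\nabla x_i\|/|x_i|$ from below in terms of $\sigma$, and
from above in terms of $\ln L$.

{\em The bound from below.} Since
$\partial_{ab}x_i=-R_{ia}W_{ab}x_b$,
$$
\lambda_i^2=\sum_jP'_{ij}\,\frac{|x_j|^2}{|x_i|^2},\qquad
\mbox{where }P'(D)=|R(D)|^{\circ2}\,W^{\circ2}.
$$
The matrix $P'(0)$ is positive and has spectral radius $\sigma^2$. Let
$u$ be its Perron vector. The matrix
$Q_{ij}=P'_{ij}(0)u_j/(\sigma^2u_i)$ is stochastic; let $\pi$ be its
stationary distribution. By concavity of the logarithm, wherever no
$x_i$ vanishes,
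$$
\sum_i\pi_i\ln\lambda_i^2\geq
\sum_{i,j}\pi_iQ_{ij}\ln\frac{P'_{ij}\,|x_j|^2}{Q_{ij}\,|x_i|^2}
=\sum_{i,j}\pi_iQ_{ij}\ln\frac{P'_{ij}}{Q_{ij}}.
$$
The right side is psh on ${\mathcal U}$ and equals $\ln\sigma^2$ at
the origin. Almost surely no $x_i$ vanishes at $Z$. So, for every
event $\Omega\subset\{Z\in{\mathcal U}\}$ which depends only on $Z$,
has positive probability, and is invariant under
$Z\mapsto e^{i\vartheta}Z$,
\begin{equation}\label{below}
\ln\sigma\leq\sum_i\pi_i\,\E\left(\ln\lambda_i(Z)\mid\Omega\right).
\end{equation}

{\em The choice of $\Omega$.} Let $\xi$ be uniform in
$\{0,1\}^{n\times n}$ and independent of $Z$. Let $D(z)$ be the matrix
with entries $z^{\xi_{ab}}Z_{ab}$, so that $D(1)=Z$. Let $\Gamma$ be
the event that $D(z)\in{\mathcal U}$ for all $|z|\leq2$. By
(\ref{poisson}) and lemmas \ref{compare}(a) and \ref{reg},
$$
1-\Prob(\Gamma)\leq\E\max_{|z|\leq2}\bar r(D(z))
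\leq3\,\E\,\bar r(4Z)\leq24s=\frac1{32}.
$$
Both $\Gamma$ and the law of $(Z,\xi)$ are invariant under each of the
substitutions
\begin{equation}\label{subst}
Z\mapsto e^{i\vartheta}Z\qquad\mbox{and}\qquad
Z\mapsto D(e^{i\vartheta}).
\end{equation}
Let $\Omega$ be the event that $\Prob(\Gamma\mid Z)\geq15/16$. Then
$\Prob(\Omega)\geq1/2$, and (\ref{below}) applies to $\Omega$.

{\em The bound from above.} Fix $i$ and put $f(z)=x_i(D(z))$. Then
$$
Y=\frac{f'(1)}{f(1)}=\sum_{a,b}\xi_{ab}w_{ab},\qquad
w_{ab}=\frac{Z_{ab}\,\partial_{ab}x_i(Z)}{x_i(Z)},\qquad
\|w\|=\lambda_i(Z).
$$
Given $Z$, the variable $|Y|$ is distributed as the modulus of a sum
with independent random signs, whose coefficients are the numbers
$\frac12w_{ab}$ and $\frac12\sum w_{ab}$. By (\ref{mom}) and the
Paley--Zygmund inequality, $|Y|\geq\|w\|/4$ with conditional
probability at least $3/16$. On $\Omega$, this and $\Gamma$ occur
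together with conditional probability at least $1/8$. Therefore
$$
\E\left(1_\Omega\,\lambda_i(Z)^{1/2}\right)
\leq16\,\E\left(1_\Gamma|Y|^{1/2}\right)
=16\,\E\left(1_\Gamma\,\M_1|f'/f|^{1/2}\right),
$$
where the equality uses the second substitution in (\ref{subst}).

On $\Gamma$, the function $t\mapsto x_i(tD(0))$ is holomorphic for
$|t|\leq1$ and equals $1$ at $t=0$. So the first substitution in
(\ref{subst}) gives $\E(1_\Gamma\ln|f(0)|)\geq0$. By lemma
\ref{logder} and the Cauchy--Schwarz inequality,
$$
\E\left(1_\Omega\,\lambda_i(Z)^{1/2}\right)
\leq C\left(\E\Big(1_\Gamma\ln\frac L{|f(0)|}\Big)\right)^{1/2}
\leq C\sqrt{\ln L}.
$$
Jensen's inequality now gives
$\E(\ln\lambda_i(Z)\mid\Omega)\leq\ln(C\ln L)$ for every $i$. By
(\ref{below}), $\sigma\leq C\ln L$.
\end{proof}

\subsection{Proof of Corollary \ref{co2}}
\begin{proof}
Define $r$ with $A-\lambda I$ in place of $A$. Then
$p=\Prob(r(U)\geq1/\delta)$. The upper bound follows from lemma
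\ref{gauss} and Markov's inequality. By (\ref{ball}) and theorem
\ref{main2}(a),
$$
1-p\leq\frac C{\delta\,\E\,r(U)}\leq\frac{C\ln(2n\chi)}{\tau}.
$$
\end{proof}

\end{document}
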